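# The Limits of Compact Linear Formulations for Two-Stage Robust Network Flow and Design

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how well the first-stage decisions of a two-stage robust network problem can be approximated by a linear program of polynomial size. We assume that nominal demands are nonnegative and that at most $\Gamma$ of $n$ uncertain demands deviate. The program may use arbitrary auxiliary variables, but its constraints may not depend on the costs.

Atamtürk and Zhang (2007) described these decisions by exponentially many cut inequalities and proved that separating them is $\mathcal{NP}$-hard. We show, without any complexity assumption, that no compact system can replace these inequalities even approximately. On the location-transportation network with $n$ facilities and $n$ customers, where supplies and arc capacities are chosen in the first stage, every linear formulation of polynomial size loses a factor of $\min\{\Gamma,n/\Gamma\}/\log^{O(1)}n$. A known formulation with $n+1$ scenarios loses at most $\min\{\Gamma,n/\Gamma\}$ on every network.

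For $\Gamma=\lfloor\sqrt n\rfloor$ and large $n$, a factor of $n^{1/2-\epsilon}$ requires $2^{n^{\epsilon/3}}$ inequalities. For $\Gamma=\lfloor n/2\rfloor$, an exact formulation requires $2^{\Omega(n)}$. The bounds extend to uncapacitated flow on a network with $O(n^2)$ nodes and a bipartite second stage.

*Subject classifications:* networks/graphs: theory; programming: linear, robust.

## 1. Introduction

We study the size of linear formulations for network flow and design with uncertain demand and recourse. Capacities and some of the flows are fixed first, and the other flows are chosen once demand is known. A first-stage decision is robust if it can be completed for every demand in a given uncertainty set.

Atamtürk and Zhang (2007, Theorem 4) characterize the robust decisions by one inequality for each set of nodes. Their Theorem 5 shows that separation is $\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, this excludes an exact formulation that can be built in polynomial time. It does not say whether exponentially many inequalities are needed, or how much a compact formulation must lose. We answer both questions for the cardinality-restricted uncertainty set of Bertsimas and Sim (2003).

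Later research on such networks includes exact algorithms (Cacchiani et al. 2016, Simchi-Levi et al. 2019) and conditional inapproximability for multiple commodities (Al-Najjar et al. 2021). Compact approximations usually come from decision rules. For two-stage covering problems with $n$ uncertain right-hand sides, Bertsimas and Goyal (2012) show that the worst-case ratio of affine rules is about $\sqrt n$. El Housni and Goyal (2021) obtain a sublogarithmic ratio for a single budget and a nonnegative recourse matrix, and show that this guarantee does not extend to network recourse.

The work closest to ours is Ben-Tal et al. (2020). They replace the uncertainty set by a few dominating scenarios, which costs a factor of order $\min\{\Gamma,n/\Gamma\}$ for a cardinality budget. They also prove that, for $\Gamma=\sqrt n$, polynomially many scenarios cannot dominate the set within a factor of $n^{1/2-\epsilon}$. This lower bound and those for affine rules each concern one way of building a formulation. Ours holds for all linear formulations, for every $\Gamma$, on one explicit network.

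Our separation problem is related to small-set bipartite vertex expansion. For that problem, Chlamtáč et al. (2017) give an $O(n^{1/4+\epsilon})$-approximation algorithm, and Chlamtáč and Manurangsi (2018) prove gaps of $n^{1/4-o(1)}$ for a superconstant number of Sherali–Adams rounds. Their relaxations use the instance data in the constraints, so the two models are not comparable. In ours, the correct exponent turns out to be $1/2$.

We use the factorization method of Yannakakis (1991), developed further by Fiorini et al. (2015) and, for approximations, by Braun et al. (2015) and Braverman and Moitra (2013). We also use the rectangle decompositions and lifting ideas of Göös et al. (2016), Chan et al. (2016), and Kothari et al. (2017). Brown-Cohen and Raghavendra (2020) apply such ideas to random instances. Very recently, Kothari and Lin (2026) and Pelleriti and Pokutta (2026) obtained nearly exponential and exponential size bounds for constant-factor approximations of other problems. Our main new ingredient is a signed distribution on cuts that yields the optimal polynomial factor.

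The paper is organized as follows. In §2, we define the model and state the main theorem with its matching upper bound. In §3, we treat exact formulations. In §4, we construct the signed distribution and show that it passes a restricted class of tests. In §5, we remove the restriction, and in §6 we prove the main theorem. In §7, we extend it to network flow, decision rules, and binary variables. We conclude in §8.

**Introductory Example.** A small construction shows where the factor comes from.

**Example 1.** Take $n=\Gamma^2$ customers, any $\Gamma$ of whom may demand one unit each. One facility has supply 1 and unit-capacity arcs to a set $T_0$ of $\Gamma$ customers. Another has supply $\Gamma$ and unit-capacity arcs to the other customers. This design serves any single customer, and it serves a demand of $1/\Gamma$ at all customers simultaneously. Yet it must be scaled by $\Gamma=\sqrt n$ before it can serve $T_0$.

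Adding the scenario $T_0$ to these $n+1$ scenarios removes this design. We will see that every polynomial-size linear relaxation still admits a design that is almost as far from robust.

## 2. Robust Network Sets and Their Relaxations

Let $G=(V,E)$ be a directed network whose arcs are split into first-stage arcs $A$ and second-stage arcs $B$. Supply enters through exogenous arcs, which have no tail. Write $\delta^+(S)$ and $\delta^-(S)$ for the arcs entering and leaving $S\subseteq V$, and $x(T)=\sum_{a\in T}x_a$. Throughout, $[k]=\{1,\dots,k\}$ and $\log$ has base 2.

For a demand $d$, let $\mathcal K_d$ be the set of flows and capacities $(x_A,z_B)\ge0$ for which some $0\le x_B\le z_B$ satisfies
$$x(\delta^+(i))-x(\delta^-(i))\ge d_i\qquad\text{for all } i\in V.$$
The uncertainty set $\mathcal U_C$ consists of the vectors $d$ with $\bar d-h\le d\le\bar d+h$ that differ from $\bar d$ in at most $\Gamma$ entries. We assume that $\bar d\ge0$, that $h\ge 0$ has $n$ positive entries, and that $\Gamma\in[n]$.

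The robust set is $\mathcal K=\bigcap_{d\in\mathcal U_C}\mathcal K_d$. Atamtürk and Zhang (2007, Theorem 4 and §6) show that a nonnegative vector belongs to $\mathcal K$ exactly when
$$x(A\cap\delta^+(S))+z(B\cap\delta^+(S))-x(A\cap\delta^-(S))\ \ge\ \zeta_S:=\max_{d\in\mathcal U_C}d(S)\qquad\text{for all }S\subseteq V.\tag{1}$$
The same inequalities with right-hand sides $d(S)$ describe $\mathcal K_d$. In network design, the capacities must also be integer multiples of given units.

Our lower bounds use their location-transportation network. It has a set $M$ of $n$ facilities and a set $N$ of $n$ customers. Facility $i$ receives a first-stage supply $w_i$, and each $(i,j)\in M\times N$ is a second-stage arc of capacity $z_{ij}$. Take $\bar d=0$, with $h=1$ on $N$ and $h=0$ on $M$. Then $\mathcal K$ is the set $\mathcal T_{n,\Gamma}$ of vectors $(w,z)\ge0$ satisfying
$$w(S)+z(M\setminus S;T)\ \ge\ \min\{|T|,\Gamma\}\qquad\text{for all }S\subseteq M,\ T\subseteq N,\tag{2}$$
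where $z(M\setminus S;T)=\sum_{i\notin S,\,j\in T}z_{ij}$. It suffices to impose (2) for $|T|\le\Gamma$. The budget set $\{d\in[0,1]^N:d(N)\le\Gamma\}$ gives the same polyhedron.

**Definition 1.** A *formulation of size $s$* for a polyhedron $\mathcal R$ is a system of $s$ linear inequalities and any number of linear equations, possibly with auxiliary variables, whose solution set projects onto $\mathcal R$.

**Definition 2.** For $\alpha\ge1$, a polyhedron $\mathcal R$ is an *$\alpha$-relaxation* of $\mathcal K$ if it contains all integer points of $\mathcal K$ and $\alpha\mathcal R\subseteq\mathcal K$.

For $\mathcal T_{n,\Gamma}$, the second condition says that, for every nonnegative cost vector, the minimum over $\mathcal R$ is at least $1/\alpha$ times the minimum over $\mathcal T_{n,\Gamma}$. Only integer points must be retained, so our lower bound also covers formulations strengthened by inequalities valid for the integer hull.

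**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ and $\Gamma\in[n]$. If an $\alpha$-relaxation of $\mathcal T_{n,\Gamma}$ has a formulation of size $s$, and $t=\lceil\log(21n(s+1))\rceil$, then*
$$\alpha\ \ge\ \frac{c_0}{t\log^2n}\min\left\{\Gamma,\ \frac{n}{\Gamma t},\ \frac{\sqrt n}{t^{3/2}\log n}\right\}\ \ge\ \frac{c_0\min\{\Gamma,n/\Gamma\}}{t^{5/2}\log^3n}.\tag{3}$$

The proof is given in §6. The next proposition is a version of the scenario domination argument of Ben-Tal et al. (2020). We include it to show that Theorem 1 is tight.

**Proposition 2.** *For every network with $\bar d\ge 0$ and every $j\in[\Gamma]$, the set $\mathcal K$ has a $\min\{\Gamma/j,n/\Gamma\}$-relaxation with a formulation of size $O(n^j(|V|+|E|))$.*

**Proof.** Consider the scenarios in which $j$ uncertain demands take their largest values and the rest are nominal, together with the scenario $\bar d+(\Gamma/n)h$. Let $\mathcal R$ be the intersection of the corresponding sets $\mathcal K_d$, written with one flow per scenario. All these scenarios lie in the convex hull of $\mathcal U_C$, so $\mathcal K\subseteq\mathcal R$.

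Write $\zeta_S=\bar d(S)+H_S$, where $H_S$ is the largest sum of at most $\Gamma$ entries of $h$ in $S$. Some scenario has $d(S)\ge\bar d(S)+(j/\Gamma)H_S$, and the last scenario has $d(S)\ge\bar d(S)+(\Gamma/n)H_S$. Because $\bar d\ge0$, multiplying a point of $\mathcal R$ by $\min\{\Gamma/j,n/\Gamma\}$ gives a solution of (1). □

**Corollary 3.** *The following hold for relaxations of $\mathcal T_{n,\Gamma}$.*

1. *Size $O(n^3)$ suffices for the factor $\min\{\Gamma,n/\Gamma\}$. Formulations of size $2^{\log^{O(1)}n}$ improve on it by a factor of at most $\log^{O(1)}n$.*
2. *For fixed $0<\epsilon<1/2$, large $n$, and $\Gamma=\lfloor\sqrt n\rfloor$, the factor $n^{1/2-\epsilon}$ requires size at least $2^{n^{\epsilon/3}}$.*
3. *If $n\ge\Gamma^5$ and $1\le\alpha\le\Gamma$, the least size $s$ that achieves the factor $\alpha$ satisfies*
$$\Omega\left(\frac{\Gamma}{\alpha\log^3n}\right)\le\log(n(s+1))\le O\left(\frac{\Gamma\log n}{\alpha}\right).$$

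**Proof.** For the upper bounds, take $j=1$ and $j=\lceil\Gamma/\alpha\rceil$ in Proposition 2. The first two lower bounds follow from (3). The third is immediate if $t\ge\Gamma$. If $t<\Gamma$, the three-term minimum in (3) is at least $\Gamma/\log n$, which gives the claim. □

## 3. Exact Formulations

We begin with the usual passage from formulations to factorizations (Yannakakis 1991, Braun et al. 2015).

**Lemma 4.** *Let $\mathcal R\ne\varnothing$ have a formulation of size $s$. Take finitely many points $p\in\mathcal R$ and finitely many affine functions $f$ that are nonnegative on $\mathcal R$, and suppose that $f(p)\le D$ for all these pairs. Then*
$$f(p)=D\sum_{j=0}^s a_j(p)\,b_j(f)$$
*for some functions $a_j,b_j$ with values in $[0,1]$.*

**Proof.** Fix a solution of the formulation that projects to each $p$. By the Farkas lemma, on the solution set each $f$ equals a nonnegative constant plus a nonnegative combination of the $s$ slacks. This writes $f(p)$ as a sum of $s+1$ products of nonnegative factors. Each product is at most $D$ for every pair $(p,f)$, so the maxima of its two factors multiply to at most $D$. Rescaling the factors completes the proof. □

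The next result shows that the $2^{|V|}$ inequalities (1) are optimal in the worst case, up to the constant in the exponent.

**Theorem 5.** *Every formulation of $\mathcal T_{n,\Gamma}$ has size at least $(3/2)^{\min\{\Gamma,n-\Gamma\}}-1$.*

**Proof.** Identify both $M$ and $N$ with $[n]$. Let $k=\min\{\Gamma,n-\Gamma\}$ and $\eta=1/(2n)$. Consider the strictly positive point
$$w_i=1-\eta(n-\Gamma),\qquad z_{ii}=n+1,\qquad z_{ij}=\eta\quad(i\ne j).$$
Let $|T|\le\Gamma$. If $T\not\subseteq S$, inequality (2) is strict at this point. If $T\subseteq S$, its slack is
$$\eta|T|(\Gamma-|T|)+(|S|-|T|)\bigl(1-\eta(n-\Gamma+|T|)\bigr).$$
Thus the point is feasible, and the nontrivial tight inequalities are those with $S=T$ and $|T|=\Gamma$.

For $H\subseteq[k]$, let $w'_i=1/\Gamma+(|H|-2)\mathbf 1[i\in H]$. Let $z'_{ij}=-1$ for distinct $i,j\in H$, and $z'_{ij}=0$ otherwise. When $|T|=\Gamma$,
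$$w'(T)+z'(M\setminus T;T)=(1-|H\cap T|)^2.$$
Hence $(w,z)+\epsilon(w',z')$ is feasible for small $\epsilon>0$, and its slack in the inequality with $S=T$ is $\epsilon(1-|H\cap T|)^2$.

Every $H'\subseteq[k]$ equals $T\cap[k]$ for some $T$ of size $\Gamma$. By Lemma 4, the matrix $\bigl((1-|H\cap H'|)^2\bigr)_{H,H'\subseteq[k]}$ is a sum of $s+1$ nonnegative matrices of rank at most one. This is the matrix used by Fiorini et al. (2015), and Kaibel and Weltge (2015) prove that any such sum has at least $(3/2)^k$ terms. □

The perturbation in this proof is very small, so large approximation factors call for a different argument.

## 4. A Signed Distribution on Cuts

We construct a linear functional under which cuts appear to have small capacity, but which is almost nonnegative on every term of a factorization.

### 4.1. Construction

Fix positive integers $m,k,t,\tau$ with $k\ge18\tau$, and put
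$$\ell=20tk+1,\qquad\lambda=\frac1{4t},\qquad\beta=\frac{18\tau}{k}\le1.$$
Think of the customers as pairs $(u,v)\in[k]\times[\ell]$. A matrix $X\in[\ell]^{[m]\times[k]}$ joins facility $i$ to the customers $(u,X_{iu})$. A vector $Y\in[\ell]^k$ selects the customers $(u,Y_u)$, and $\sigma\in\{0,1\}^m$ selects a set of facilities. Let
$$e_{iu}=\mathbf 1[X_{iu}=Y_u],\qquad\nu_i=\prod_{u\in[k]}(1-e_{iu}).$$
With unit supplies and capacities, the left-hand side of (2) is
$$C(X,Y,\sigma)=\sum_{i\in[m]}\Bigl(\sigma_i+(1-\sigma_i)\sum_{u\in[k]}e_{iu}\Bigr).$$

Set $\gamma_0=(1-1/\ell)^{-k}$ and $\gamma_1=1-\lambda$. For $j\in\{0,1\}$, let $q_{ji}(0)=\gamma_j\nu_i$ and $q_{ji}(1)=1-\gamma_j\nu_i$. Define
$$\mu(\sigma)=\prod_{i\in[m]}q_{0i}(\sigma_i)+\beta\prod_{i\in[m]}q_{1i}(\sigma_i),\qquad\Lambda(f)=\mathbb E_{X,Y}\sum_\sigma\mu(\sigma)f(X,Y,\sigma),$$
where $X$ and $Y$ are independent and uniform. The weights $\mu$ depend on $(X,Y)$ and sum to $1+\beta$. Since $1\le\gamma_0\le e^{1/(20t)}$,
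$$|q_{ji}(0)|+|q_{ji}(1)|\le2\gamma_0-1\le\gamma_0^2\le e^{1/(10t)}.\tag{4}$$

**Observation 1.** For every $X$, we have $\nu_ie_{iu}=0$ and $\mathbb E_Y\nu_i=1/\gamma_0$. Therefore
$$\mathbb E_Y\sum_\sigma\mu(\sigma)C(X,Y,\sigma)=\beta m\Bigl(1-\frac{\gamma_1}{\gamma_0}\Bigr)\le\beta m\Bigl(\lambda+\frac k\ell\Bigr)\le\frac{27m\tau}{5tk}.\tag{5}$$

The first product in $\mu$ contributes nothing to (5), but it takes negative values. The second is a probability distribution. We will show that its small weight $\beta$ is enough to conceal those negative values.

### 4.2. Spread Distributions

**Definition 3.** A *subcube* of $[\ell]^K$ is obtained by fixing the coordinates in a set $F\subseteq K$. A distribution on this subcube is *spread* if, for every $J\subseteq K\setminus F$, each assignment to $J$ has probability at most $(2/\ell)^{|J|}$. Its *density* is taken relative to the uniform distribution on the subcube.

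The next two lemmas hold for any alphabet size $\ell$. The first is a form of the decomposition used by Göös et al. (2016) and Kothari et al. (2017). The second is a level-one inequality of a known type; see Keller et al. (2023) for much more general results.

**Lemma 6.** *For $f:[\ell]^K\to[0,1]$, the measure with density $f$ relative to the uniform distribution can be written as $\sum_jp_jP_j$, where $p_j>0$ and the $P_j$ are spread distributions on distinct subcubes. For every $d\ge0$, the pieces that fix at least $d$ coordinates or whose density exceeds $2^d$ somewhere have total weight at most $2^{-d}$.*

**Proof.** Start with $f_1=f$. While $f_j\ne0$, choose a subcube $Z$, with fixed set $F$, that maximizes $2^{-|F|}\mathbb E[f_j\mid Z]$. Let $p_jP_j$ be the measure with density $f_j\mathbf 1_Z$, and set $f_{j+1}=f_j(1-\mathbf 1_Z)$. No subcube is chosen twice, so the process ends.

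Comparing $Z$ with its own subcubes shows that $P_j$ is spread. Comparing it with the whole cube gives $1\ge\mathbb E[f_j\mid Z]\ge2^{|F|}\mathbb Ef_j$. Thus both $2^{|F|}$ and the density of $P_j$ are at most $1/\mathbb Ef_j$. If $j$ is the first piece of the kind in the statement, then $\sum_{j'\ge j}p_{j'}=\mathbb Ef_j\le2^{-d}$. □

**Lemma 7.** *Let $\tau\ge1$, let $f:[\ell]^K\to[0,2^\tau]$, and put $f_u(v)=\mathbb E[f(\omega)\mid\omega_u=v]$ for uniform $\omega$. If $\mathbb Ef\le1$ and $f_u\le2$ for all $u$, then $\sum_u\operatorname{Var}(f_u)\le5\tau$.*

**Proof.** We may assume that $\bar f=\mathbb Ef>0$. Let $D=\sum_u\operatorname{Var}(f_u)$ and $R(\omega)=\sum_u(f_u(\omega_u)-\bar f)$, so that $\mathbb E[fR]=D$. Independence and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give $\mathbb Ee^{R/2}\le e^{D/4}$. By Jensen's inequality for the density $f/\bar f$,
$$e^{D/(2\bar f)}\le\mathbb E\bigl[(f/\bar f)e^{R/2}\bigr]\le(2^\tau/\bar f)e^{D/4}.$$
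Taking logarithms and multiplying by $\bar f\le1$ yields $D/2\le\tau\ln2+1/e+D/4$. Hence $D\le5\tau$. □

### 4.3. Tests That Read Few Facilities

The following theorem is the main step. The test may depend on $X$ and on $Y$ through arbitrary factors, but it reads only $2t$ entries of $\sigma$.

**Theorem 8.** *Let $a(X)$ and $b(Y)$ take values in $[0,1]$. For every $I\subseteq[m]$ with $|I|\le2t$ and every $\rho\in\{0,1\}^I$,*
$$\Lambda\bigl(a(X)\,b(Y)\,\mathbf 1[\sigma_I=\rho]\bigr)\ge-6\cdot2^{-\tau}.$$

**Proof.** The left-hand side equals $\mathbb E[ab\Phi]$, where
$$\Phi=\Phi_0+\beta\Phi_1,\qquad\Phi_j=\prod_{i\in I}q_{ji}(\rho_i).$$
By (4), $|\Phi|\le3$.

Decompose $a$ by Lemma 6, and discard the pieces identified there for $d=\tau$. Consider a remaining piece, with fixed set $F$. For each assignment to $Y$ on the columns that meet $F$, decompose the corresponding restriction of $b$ and discard pieces in the same way. The total discarded mass is at most $2\cdot2^{-\tau}$, so its contribution is at least $-6\cdot2^{-\tau}$.

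It remains to prove that $\mathbb E\Phi\ge0$ when $X$ and $Y$ are independent and have the following properties:

- Both are spread, with densities at most $2^\tau$.
- The fixed set $F'$ of $Y$ has size at most $2\tau$ and contains every column that meets the fixed set $F$ of $X$.

Expectations below refer to these distributions unless stated otherwise.

For $(i,u)\in F$, the value of $e_{iu}$ is constant. Suppose that it is 1 for some $i\in I$, so that $\nu_i=0$. If $\rho_i=0$, then $\Phi=0$. If $\rho_i=1$, the factor for $i$ is 1 in both products, and we delete $i$ from $I$. We may therefore assume that $e_{iu}=0$ on $F\cap(I\times[k])$. Write $e^H=\prod_{(i,u)\in H}e_{iu}$. Conditioning on $Y$ and using that $X$ is spread, we obtain
$$\mathbb Ee^H\le(2/\ell)^{|H|}\qquad\text{for all }H\subseteq I\times[k].\tag{6}$$

Let $I_1=\{i\in I:\rho_i=1\}$. If $I_1$ is empty, then $\Phi\ge0$. Otherwise, fix $i^*\in I_1$.

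We first bound the positive part. By (6), the event that $\nu_i=1$ for all $i\in I$ has probability at least $1-4tk/\ell\ge1/2$. On this event, $\Phi_1\ge\lambda^{|I_1|}(1-\lambda)^{2t}\ge\lambda^{|I_1|}/2$. Since $\Phi_1\ge0$ everywhere,
$$\mathbb E\Phi_1\ge\lambda^{|I_1|}/4.\tag{7}$$

For the signed part, put $\psi_{iu}=(1-\ell e_{iu})/(\ell-1)$, so that $\gamma_0\nu_i=\prod_u(1+\psi_{iu})$.

**Claim.** *If $H\subseteq I\times[k]$ and $K\subseteq[k]$ satisfy $H\cap(\{i^*\}\times K)=\varnothing$, then*
$$\Bigl|\mathbb E\Bigl[e^H\sum_{u\in K}\psi_{i^*u}\Bigr]\Bigr|\le\Bigl(\frac4\ell\Bigr)^{|H|}\frac{11\tau}{\ell-1}.\tag{8}$$

If $H$ meets $F$, the left-hand side vanishes, so assume that it does not. Let $U$ be the set of columns that meet $H$ and lie outside $F'$. Split $K$ into $K_1=K\cap(F'\cup U)$ and $K_2=K\setminus K_1$.

By (6), each $u\in K_1$ contributes at most $3(2/\ell)^{|H|}/(\ell-1)$ in absolute value. Since $|K_1|\le2\tau+|H|\le2\tau\cdot2^{|H|}$, these columns contribute at most $(4/\ell)^{|H|}\,6\tau/(\ell-1)$ in total.

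For $K_2$, consider one assignment $Y_U=v$. It determines $Y$ on all columns of $H$, and $e^H$ becomes the indicator of one assignment to $X_H$. Let $f$ be $2^{-|H|}$ times the density of $X$ with this assignment substituted. Let $f'$ be $2^{-|U|}$ times the density of $Y$ with $v$ substituted. Because $X$ and $Y$ are spread, both functions satisfy the hypotheses of Lemma 7 on their remaining coordinates.

For $u\in K_2$, these coordinates include $X_{i^*u}$ and $Y_u$, respectively. Under the uniform distribution,
$$\mathbb E_{\rm unif}[ff'\psi_{i^*u}]=-\frac{\operatorname{Cov}(f_{i^*u},f'_u)}{\ell-1},$$
where the covariance is that of two functions of one uniform element of $[\ell]$. By the Cauchy–Schwarz inequality and Lemma 7, the absolute values of these covariances sum to at most $5\tau$. Thus
$$\Bigl|\mathbb E\Bigl[\mathbf 1[Y_U=v]\,e^H\sum_{u\in K_2}\psi_{i^*u}\Bigr]\Bigr|\le\Bigl(\frac2\ell\Bigr)^{|H|+|U|}\frac{5\tau}{\ell-1}.$$
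There are $\ell^{|U|}$ choices of $v$, and $|U|\le|H|$. Hence $K_2$ contributes at most $(4/\ell)^{|H|}\,5\tau/(\ell-1)$. This proves the claim.

Now let $\theta=5/(\ell-1)=\lambda/k$, and expand
$$\psi^H:=\prod_{(i,u)\in H}\psi_{iu}=(\ell-1)^{-|H|}\sum_{H'\subseteq H}(-\ell)^{|H'|}e^{H'}.$$
For $H$ and $K$ as in the claim, applying (8) to each $H'$ gives
$$\Bigl|\mathbb E\Bigl[\psi^H\sum_{u\in K}\psi_{i^*u}\Bigr]\Bigr|\le\theta^{|H|}\,\frac{11\tau\lambda}{5k}.\tag{9}$$

Up to sign, $\Phi_0$ is the sum of $\psi^H$ over all $H\subseteq I\times[k]$ that meet every row in $I_1$. From each such set, remove its last entry in row $i^*$, and group the terms by the set that remains. Each group has the form in (9), with $K$ the columns beyond all remaining entries of row $i^*$. The remaining set still meets every row in $I_1\setminus\{i^*\}$.

Summing $\theta^{|H|}$ over such sets, each row in $I_1\setminus\{i^*\}$ contributes a factor $(1+\theta)^k-1\le k\theta(1+\theta)^k$. Every other row of $I$ contributes at most $(1+\theta)^k$. Therefore
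$$|\mathbb E\Phi_0|\le\frac{11\tau\lambda}{5k}\,(k\theta)^{|I_1|-1}(1+\theta)^{2tk}\le\frac{22\tau}{5k}\,\lambda^{|I_1|}\le\frac\beta4\,\lambda^{|I_1|},$$
where we used $k\theta=\lambda$ and $(1+\theta)^{2tk}\le e^{1/2}<2$. Together with (7), this gives $\mathbb E\Phi\ge0$. □

## 5. Hiding the Facilities

A term of a factorization may depend on the entire cut, whereas Theorem 8 allows only a few entries of $\sigma$. To close this gap, we make $L=320tm$ copies of each facility and let a design open one copy. The cut then does not reveal which copies matter. This device, and the conversion of decaying Fourier coefficients into nonnegative local terms, follow the approach of Chan et al. (2016) and Kothari et al. (2017). We need a version that carries $X$ and $Y$ along and uses only $O(tm)$ copies, so we give a full proof.

Let $c\in[L]^m$ and $S\in\{0,1\}^{[m]\times[L]}$ be independent and uniform. For functions $a(X,c)$ and $b(Y,S)$, define
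$$[a,b](X,Y,\sigma)=\mathbb E_{c,S}\bigl[a(X,c)\,b(Y,S)\bigm|S_{i,c_i}=\sigma_i\text{ for all }i\bigr].$$
Under this conditioning, $c$ remains uniform.

We use the hypercontractive inequality (O'Donnell 2014, Chapter 9). For a real function $f$ on a uniform Boolean cube, with Fourier coefficients $\hat f(H)$, it states that
$$\sum_H\epsilon^{|H|}\hat f(H)^2\le\bigl(\mathbb E|f|^{1+\epsilon}\bigr)^{2/(1+\epsilon)}\qquad\text{for }0\le\epsilon\le1.\tag{10}$$

**Theorem 9.** *With the parameters of §4.1, suppose that $\tau\ge4t\log(mL)$. If $a$ and $b$ take values in $[0,1]$, then $\Lambda([a,b])\ge-10\cdot2^{-t}$.*

**Proof.** For each $X$, decompose $a(X,\cdot)$ by Lemma 6. Index the pieces by their subcubes $\{c:c_F=\phi\}$, giving weight zero to unused subcubes. A *label* is a triple $\Delta=(F,\phi,\rho)$ with $\rho\in\{0,1\}^F$.

Fix a label. Let $b^\Delta$ be the average of $b$ over the rows of $S$ in $F$, conditional on $S_{i,\phi_i}=\rho_i$ for $i\in F$. For a map $\kappa:J\to[L]$ with $J\subseteq[m]\setminus F$, write $|\kappa|=|J|$ and define the following quantities, suppressing the label:

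- $p_\kappa(X)$ is the mass that the piece indexed by $(F,\phi)$, including its weight, assigns to $\{c_J=\kappa\}$.
- $b_\kappa(Y)$ is the Fourier coefficient of $b^\Delta(Y,\cdot)$ at $\{(i,\kappa_i):i\in J\}$.
- $\chi_\kappa(\sigma)=(-1)^{\sum_{i\in J}\sigma_i}$.

For fixed $c$, averaging over the entries of $S$ other than the $S_{i,c_i}$ removes every Fourier character that involves one of them. Hence
$$[a,b]=\sum_\Delta\mathbf 1[\sigma_F=\rho]\sum_\kappa p_\kappa(X)\,b_\kappa(Y)\,\chi_\kappa(\sigma),\qquad0\le p_\kappa\le(2/L)^{|\kappa|}p_\varnothing.\tag{11}$$
By the Cauchy–Schwarz inequality and (10) with $\epsilon=1/t$,
$$\sum_{\kappa\ne\varnothing}\Bigl(\frac8L\Bigr)^{|\kappa|}|b_\kappa|\le\Bigl(\Bigl(1+\frac{64t}L\Bigr)^m-1\Bigr)^{1/2}b_\varnothing^{t/(t+1)}\le\tfrac12\,b_\varnothing^{t/(t+1)}\le\min\{\tfrac12,\ b_\varnothing+2^{-t}\}.\tag{12}$$
The last step follows by separating the cases $b_\varnothing\ge2^{-(t+1)}$ and $b_\varnothing<2^{-(t+1)}$.

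We next truncate (11). Put $W_\Delta=\prod_{i\in F}|q_{0i}(\rho_i)|+\prod_{i\in F}|q_{1i}(\rho_i)|$. For every $(X,Y)$, inequality (4) gives
$$\Bigl|\sum_\sigma\mu(\sigma)\mathbf 1[\sigma_F=\rho]\chi_\kappa(\sigma)\Bigr|\le2^{|\kappa|}W_\Delta,\qquad\sum_\rho W_\Delta\le2e^{|F|/(10t)}.\tag{13}$$
The pieces have total weight at most 1, and those with $|F|=d$ have total weight at most $2^{-d}$. Consequently,
$$\sum_{\Delta:|F|\le t}p_\varnothing W_\Delta\le3,\qquad\sum_{\Delta:|F|>t}p_\varnothing W_\Delta\le2\sum_{d>t}2^{-d}e^{d/(10t)}\le3\cdot2^{-t}.\tag{14}$$

Make three changes to (11), whose effects on $\Lambda$ are bounded by (11)–(14).

1. Delete the labels with $|F|>t$. This changes the value by at most $(3/2)\cdot3\cdot2^{-t}$.
2. In the other labels, delete the terms with $|\kappa|>t$. For these terms $(4/L)^{|\kappa|}\le2^{-t}(8/L)^{|\kappa|}$, so the change is at most $(1/2)\cdot3\cdot2^{-t}$.
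3. For each remaining label, add $2^{-t}p_\varnothing\mathbf 1[\sigma_F=\rho]$. The change is at most $3\cdot2^{-t}$.

The total change is at most $9\cdot2^{-t}$. Let $\sum'$ denote summation over $1\le|\kappa|\le t$. Each remaining label now contributes $\mathbf 1[\sigma_F=\rho]$ times
$$p_\varnothing\Bigl(b_\varnothing+2^{-t}-{\sum}'(2/L)^{|\kappa|}|b_\kappa|\Bigr)+{\sum}'|b_\kappa|\Bigl((2/L)^{|\kappa|}p_\varnothing+\operatorname{sgn}(b_\kappa)\,\chi_\kappa\,p_\kappa\Bigr).$$
By (11) and (12), both expressions in large parentheses lie in $[0,2]$.

Split each term of the last sum according to the sign of $b_\kappa(Y)$ and the value of $\sigma_J$. The modified function becomes a sum of at most $2(2mL+1)^{2t}$ terms of the form
$$2\,a'(X)\,b'(Y)\,\mathbf 1[\sigma_I=\rho'],\qquad 0\le a',b'\le1,\quad|I|\le2t.$$
By Theorem 8, its value under $\Lambda$ is at least $-24(3mL)^{2t}2^{-\tau}$. This is at least $-2^{-t}$, because $2^\tau\ge(mL)^{4t}$ and $mL\ge320$. Undoing the three changes gives the result. □

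## 6. The Lower Bound

**Proof of Theorem 1.** Let $\mathcal R$ be the given relaxation. Set
$$r=16\lceil\log n\rceil,\qquad\tau=4t\lceil\log n\rceil,\qquad k=\left\lfloor\min\Bigl\{\Gamma,\ \frac n{42\Gamma t},\ \frac{\sqrt n}{400\,r\,t^{3/2}}\Bigr\}\right\rfloor.$$
If $k=0$, the first inequality in (3) follows from $\alpha\ge1$. If $k\ge1$, it suffices to prove that $\alpha>k/(230r\tau)$. The second inequality in (3) holds because $\min\{\Gamma,n/\Gamma\}\le\sqrt n$.

Suppose, then, that $\alpha\le k/(230r\tau)$. In particular, $k\ge18\tau$. Put
$$\ell=20tk+1,\qquad m=r\ell,\qquad L=320tm,\qquad g=\lceil\Gamma/k\rceil.$$
We have $\ell\le21tk$ and $\Gamma\le kg\le2\Gamma$. The choice of $k$ therefore gives
$$k\ell g\le n,\qquad 320\le mL\le320\cdot21^2\,r^2t^3k^2<n.$$
Thus Theorem 9 applies. Identify some of the facilities with $[m]\times[L]$, and reserve one further facility as a spare. Create $g$ customers of each *type* $(u,v)\in[k]\times[\ell]$. The other customers have no type.

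*Robust designs.* Say that row $i$ of $X$ *covers* the type $(u,v)$ if $X_{iu}=v$. Call $X$ *good* if, for every set of $j\le k$ types, at least $j$ rows cover a type in the set.

For uniform $X$ and a fixed set of $j\le k$ types, the rows cover a type in the set independently, each with probability at least $1-e^{-j/\ell}\ge j/(2\ell)$. The expected number of such rows is at least $rj/2$. By the Chernoff bound, there are fewer than $j$ with probability at most $e^{-rj/16}$. Hence
$$\operatorname{Prob}(X\text{ is not good})\le\sum_{j\ge1}\bigl(ne^{-r/16}\bigr)^j\le\tfrac12.$$

For good $X$ and $c\in[L]^m$, define an integer design. Facility $(i,c_i)$ has supply $g$ and a unit-capacity arc to each customer whose type is covered by row $i$. The spare facility has supply $\Gamma$ and unit-capacity arcs to the customers without a type. All other coordinates are zero.

To see that this design is robust, take any set $T$ of at most $\Gamma$ customers. The spare facility serves those without a type. Sort the others by type and deal them cyclically into $g$ groups. Each group has at most $k$ customers, all of different types. By Hall's theorem, each group can be matched to distinct open facilities along arcs of the design. Together, these matchings use each facility at most $g$ times and each arc at most once. Thus the design lies in $\mathcal T_{n,\Gamma}$, and hence in $\mathcal R$.

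*Cuts.* For $Y\in[\ell]^k$, let $T_Y$ consist of the $kg\ge\Gamma$ customers of types $(u,Y_u)$. Identify each set $S\subseteq[m]\times[L]$ with its indicator. Since $\alpha\mathcal R\subseteq\mathcal T_{n,\Gamma}$ and $\Gamma/g\ge k/2$, the affine function
$$\frac1g\bigl(w(S)+z(M\setminus S;T_Y)\bigr)-\frac k{2\alpha}$$
is nonnegative on $\mathcal R$. At the design $(X,c)$, its value is $C(X,Y,\sigma)-k/(2\alpha)$, where $\sigma_i=S_{i,c_i}$. This value is at most $mk\le n$.

*The contradiction.* Apply Lemma 4 with $D=n$, and extend each factor $a_j(X,c)$ by zero to matrices that are not good. Averaging over $(c,S)$ conditional on $\sigma$ gives
$$\mathbf 1[X\text{ is good}]\Bigl(C(X,Y,\sigma)-\frac k{2\alpha}\Bigr)=n\sum_{j=0}^s[a_j,b_j](X,Y,\sigma).\tag{15}$$
By Theorem 9 and the choice of $t$, the value of $\Lambda$ on the right-hand side is at least
$$-10n(s+1)2^{-t}>-\tfrac12.$$

On the left-hand side, the bound (5) holds for every $X$ and is at most $114r\tau$, because $m\le21rtk$. The weights $\mu$ sum to at least 1, and $k/(2\alpha)\ge115r\tau$. The value of $\Lambda$ on the left-hand side is therefore at most
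$$-r\tau\operatorname{Prob}(X\text{ is good})\le-\tfrac12.$$
This contradicts (15). □

## 7. Extensions

### 7.1. Uncapacitated Network Flow

Let $\mathcal P(A)$ be the set of robust first-stage flows when the second-stage arcs have no capacity limits. The hardness theorem of Atamtürk and Zhang (2007) concerns this set for a bipartite second-stage graph. The standard transformation that removes arc capacities brings our bounds into that setting.

**Corollary 10.** *For all $n\ge2$ and $\Gamma\in[n]$, there is an uncapacitated network with $n^2+2n$ nodes, $n$ uncertain demands, and a bipartite second-stage graph for which $\mathcal P(A)=\mathcal T_{n,\Gamma}$. Theorems 1 and 5 therefore hold for this set.*

**Proof.** Keep the facilities, the customers, the demands, and the exogenous flows $w_i$. Replace each arc $(i,j)$ by a node $v_{ij}$ with zero demand. Add a first-stage arc $(v_{ij},j)$ with flow $z_{ij}$, and second-stage arcs $(i,v_{ij})$ and $(j,v_{ij})$ with flows $f_{ij}$ and $f'_{ij}$. The second-stage graph is bipartite, and the constraints are
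$$\sum_jf_{ij}\le w_i,\qquad f_{ij}+f'_{ij}\ge z_{ij},\qquad\sum_i(z_{ij}-f'_{ij})\ge d_j,\qquad f,f'\ge0.$$
A solution gives the feasible transportation flow $x_{ij}=\max\{0,z_{ij}-f'_{ij}\}$. Conversely, a feasible transportation flow $x$ gives the solution $f=x$, $f'=z-x$. □

### 7.2. Decision Rules

Decision rules approximate the robust set from the inside. The next result applies to any family of rules whose robust counterpart is a linear program with cost-independent constraints. Examples are affine rules and piecewise affine rules on a fixed polyhedral partition.

**Corollary 11.** *Let $\mathcal R'\subseteq\mathcal T_{n,\Gamma}$ have a formulation of size $s'$. Suppose that, for every nonnegative cost vector, the minimum over $\mathcal R'$ is at most $\alpha$ times the minimum over $\mathcal T_{n,\Gamma}$. Then (3) holds with $s=s'+n^2+n$.*

**Proof.** Let $\mathcal R''$ be the sum of $\mathcal R'$ and the nonnegative orthant. It has a formulation of size $s$ and is contained in $\mathcal T_{n,\Gamma}$. Any linear function that is bounded below on $\mathcal R''$ has nonnegative coefficients. The hypothesis and the separating hyperplane theorem therefore give $\alpha\mathcal T_{n,\Gamma}\subseteq\mathcal R''$. Thus $\mathcal R''/\alpha$ is an $\alpha$-relaxation. □

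### 7.3. Binary Variables

Suppose that a formulation also has $v$ binary variables, and that its projection satisfies the two inclusions of Definition 2. Assign each design in §6 to one setting of these variables that admits it, and apply Lemma 4 to each setting separately. This gives (15) with $2^v(s+1)$ terms. Theorem 1 then holds with $t=v+\lceil\log(21n(s+1))\rceil$. In particular, improving on $\min\{\Gamma,n/\Gamma\}$ by a factor of $n^{\Omega(1)}$ with polynomially many inequalities requires $n^{\Omega(1)}$ binary variables.

## 8. Conclusion

For cardinality-restricted uncertainty with nonnegative nominal demand, the best worst-case factor of a polynomial-size linear formulation is $\min\{\Gamma,n/\Gamma\}$, up to logarithmic factors. Over all networks and budgets, it is $\sqrt{|V|}$ up to logarithmic factors. On the location-transportation network, no compact choice of auxiliary variables, valid linear inequalities, or linearly representable decision rules gives a much better guarantee than $n+1$ scenarios. Exact formulations need $2^{\Omega(|V|)}$ inequalities in the worst case.

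These bounds concern linear constraints that are fixed before the costs are known. They do not apply to cutting-plane methods that respond to the objective, or to semidefinite formulations. We have determined the logarithm of the size needed for each factor, up to logarithmic factors, when $n\ge\Gamma^5$. The full trade-off between size and accuracy for larger budgets is left open.

## References

Al-Najjar, Y., W. Ben-Ameur, J. Leguay. 2021. On the approximability of robust network design. *Theoret. Comput. Sci.* **860** 41–50.

Atamtürk, A., M. Zhang. 2007. Two-stage robust network flow and design under demand uncertainty. *Oper. Res.* **55** 662–673.

Ben-Tal, A., O. El Housni, V. Goyal. 2020. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Math. Programming* **182** 57–102.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* **134** 491–531.

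Bertsimas, D., M. Sim. 2003. Robust discrete optimization and network flows. *Math. Programming* **98** 49–71.

Braun, G., S. Fiorini, S. Pokutta, D. Steurer. 2015. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* **40** 756–772.

Braverman, M., A. Moitra. 2013. An information complexity approach to extended formulations. *Proc. 45th ACM Sympos. Theory Comput.*

Brown-Cohen, J., P. Raghavendra. 2020. Extended formulation lower bounds for refuting random CSPs. *Proc. 31st ACM-SIAM Sympos. Discrete Algorithms.*

Cacchiani, V., M. Jünger, F. Liers, A. Lodi, D. R. Schmidt. 2016. Single-commodity robust network design with finite and hose demand sets. *Math. Programming* **157** 297–342.

Chan, S. O., J. R. Lee, P. Raghavendra, D. Steurer. 2016. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* **63**(4).

Chlamtáč, E., M. Dinitz, Y. Makarychev. 2017. Minimizing the union: Tight approximations for small set bipartite vertex expansion. *Proc. 28th ACM-SIAM Sympos. Discrete Algorithms.*

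Chlamtáč, E., P. Manurangsi. 2018. Sherali-Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.* **46** 674–711.

Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62**(2).

Göös, M., S. Lovett, R. Meka, T. Watson, D. Zuckerman. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.* **45** 1835–1869.

Kaibel, V., S. Weltge. 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* **53** 397–401.

Keller, N., N. Lifshitz, O. Marcus. 2023. Sharp hypercontractivity for global functions. Preprint.

Kothari, P. K., A. D. Lin. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

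Kothari, P. K., R. Meka, P. Raghavendra. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proc. 49th ACM Sympos. Theory Comput.*

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press, New York.

Pelleriti, N., S. Pokutta. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Simchi-Levi, D., H. Wang, Y. Wei. 2019. Constraint generation for two-stage robust network flow problems. *INFORMS J. Optim.* **1** 49–70.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.
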